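# A Short Proof of Double Robustness and Intrinsic Efficiency for Calibrated Estimation with Data Combination

Claude

*Autonomous unpublished manuscript*

**Abstract.** For moment restriction models in which a primary sample is combined with an auxiliary sample from a different population, Shu and Tan showed that a calibrated regression estimator is doubly robust, locally nonparametric efficient, and intrinsically efficient. We give a short, self-contained proof of the three properties. Each estimating equation in their class is unchanged when a multiple of the propensity score likelihood equations is added to it. We choose the multiple for which all nuisance derivatives have mean zero. One Taylor expansion then covers every estimator in the class, and intrinsic efficiency follows from the Pythagorean theorem. No influence function of a nuisance estimator is needed, nor any reduction to another doubly robust estimator. We also apply the argument to the calibrated likelihood estimator.

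**Key words and phrases.** Calibration; Data combination; Double robustness; Intrinsic efficiency; Local efficiency; Neyman orthogonality.

## 1 Introduction

A sample from the population of interest often lacks a variable that has been recorded in some other study. Suppose that a parameter is defined by moment restrictions on $(X,U)$ in a primary population, where only $U$ is observed. An auxiliary sample records both variables. The two populations share the law of $X$ given $U$, but not necessarily the law of $U$.

Efficiency bounds for this problem are due to Hahn (1998) and Chen et al. (2008). Graham et al. (2016) obtained a doubly robust, locally efficient estimator from an outcome regression (OR) model and a propensity score (PS) model. The main result of Shu & Tan (2018a, Proposition 2), hereafter ST, is that a calibrated regression estimator has these two properties and a third, intrinsic efficiency. Whenever the PS model is correct, it has the least asymptotic variance in a class of augmented inverse probability weighted (AIPW) estimators. Related results for parameters of the pooled population appear in Tan (2006, 2010), Cao et al. (2009), and Rotnitzky et al. (2012). Lyu & Liu (2023) study variance reduction when the OR model is the correct one.

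For the pooled population, fitting the PS model by maximum likelihood simply removes from the influence function its projection on the score (Robins et al. 1994). This fails for the primary population, and the proof in ST, the only one known to us, has two separate branches. For double robustness and local efficiency, the regression estimator is reduced in two steps to an AIPW estimator, which has its own proposition and expansion. For intrinsic efficiency, a second expansion is combined with Lemma 1 of Shu & Tan (2018b). This gives an influence function with two correction terms, whose variance is minimized after a change of coefficients.

We simplify the proof in three ways. First, double robustness is read directly from the limit of the estimating function. Second, we use the likelihood equations to rewrite each estimating equation before expanding it, so that no correction terms arise and the external lemma is not needed. Third, local efficiency becomes a special case of the same expansion, so the AIPW proposition and the reduction to it are also not needed.

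The individual ideas are classical. Cancelling nuisance derivatives by adding nuisance scores goes back to Neyman (1959); see also Chernozhukov et al. (2018). Tan (2006) and Cao et al. (2009) include score terms in the augmentation, and Vermeulen & Vansteelandt (2015) design estimators whose nuisance derivatives vanish. Optimality through orthogonality to differences is familiar from Hausman (1978). Our contribution is to use the fact that ST's class already contains an orthogonal version of each of its equations, and to compare variances among these versions only.

## 2 Calibrated estimation with auxiliary data

Let $T=1$ indicate the primary sample and $T=0$ the auxiliary sample. The sampling assumptions are those of ST.

- (A1) The triples $(T_i,U_i,X_i)$, $i=1,\ldots,n$, are i.i.d. with $0<P(T=1)<1$, and $X_i$ is observed only if $T_i=0$.
- (A2) Given $U$, the variable $X$ is independent of $T$.

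For a known $k$-vector $\Phi=\Phi(X,U;\theta)$, the target $\theta_0\in\mathbb R^k$ solves
$$E(T\Phi)=0. \tag{1}$$
We write $\tilde E$ for the average over all $n$ units.

### 2.1 Working models

The OR and PS models, either of which may be wrong, are
$$E\{\Phi(X,U;\theta)\mid U\}=\psi_\theta(U;\alpha)\quad\text{for all }\theta, \tag{2}$$
$$P(T=1\mid U)=\operatorname{expit}\{\gamma^{\mathrm T}f(U)\}, \tag{3}$$
where $f$ contains the constant 1. Write $\psi=\psi_\theta(U;\alpha)$. ST enlarge (3) to the logistic model with regressors $r=(f^{\mathrm T},\psi^{\mathrm T})^{\mathrm T}$, namely
$$\pi=\operatorname{expit}(\gamma^{\mathrm T}f+\delta^{\mathrm T}\psi).$$
The following are functions of the data, of $\theta$, and of $\nu=(\alpha,\gamma,\delta)$:
$$w=\frac{\pi}{1-\pi},\qquad D=(1-T)w-T=\frac{1-T}{1-\pi}-1,$$
$$v=\pi\,(1,\psi^{\mathrm T})^{\mathrm T},\qquad s=(1-\pi)r,\qquad g=(v^{\mathrm T},s^{\mathrm T})^{\mathrm T},$$
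$$\tau=(D+1)\pi\Phi,\qquad \xi=Dg,\qquad \zeta=(D+1)g.$$
In ST's notation, $g=h/\pi$ and $\tau=\tau_{\rm init}$. Identically redundant components of $r$ or of $v$ are dropped, which changes no linear span.

Let $\hat\alpha$ estimate $\alpha$, and let $(\tilde\gamma,\tilde\delta)$ maximize the logistic likelihood for given $(\theta,\hat\alpha)$. A tilde on a function means evaluation at $\tilde\nu(\theta)=(\hat\alpha,\tilde\gamma,\tilde\delta)$. Since $Ds=(\pi-T)r$, the likelihood equations are
$$\tilde E(\tilde D\tilde s)=0. \tag{4}$$

### 2.2 Regression estimator

For a constant $\dim(g)\times k$ matrix $b$, let $\tilde\theta(b)$ solve
$$\tilde E(\tilde\tau-b^{\mathrm T}\tilde\xi)=0. \tag{5}$$
The calibrated regression estimator $\tilde\theta_{\rm reg}$ solves (5) with $b$ replaced by
$$\tilde\beta(\theta)=\{\tilde E(\tilde\xi\tilde\zeta^{\mathrm T})\}^{-1}\tilde E(\tilde\xi\tilde\tau^{\mathrm T}).$$

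ST's conditions on the working models concern a neighborhood $N_0$ of $\theta_0$, which we take compact and convex. An estimator means any solution in $N_0$. We use the following parts of their Conditions (C1)–(C9), keeping their labels.

- (C1), (C3) For $\theta\in N_0$, we have $\tilde\nu(\theta)=\nu^*(\theta)+O_p(n^{-1/2})$, and $E(Ds)=0$ at $\nu^*(\theta)=\{\alpha^*,\gamma^\dagger(\theta),\delta^*(\theta)\}$. If (2) is correct, it holds at $\alpha^*$. If (3) holds at $\gamma^*$, then $\nu^*(\theta)=(\alpha^*,\gamma^*,0)$.
- (C4) The solution of (1) is unique, and $J=E(T\,\partial\Phi/\partial\theta^{\mathrm T})|_{\theta_0}$ is nonsingular.
- (C6) For some $\epsilon>0$, we have $0<\pi\le1-\epsilon$ at $\nu^*(\theta)$ for all $\theta\in N_0$.
- (C9) $E\sup_{\mathcal N}\|\partial\pi/\partial\nu\|^2<\infty$, where $\mathcal N=\{(\theta,\nu):\theta\in N_0,\ \|\nu-\nu^*(\theta)\|\le\rho\}$ for some $\rho>0$.

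ST's proof also inverts $E(\xi\zeta^{\mathrm T})$, evaluates $\tilde\nu(\theta)$ at a random $\theta$, and applies Taylor expansions and laws of large numbers to the functions above. Their list leaves the requirements for these steps partly implicit; for instance, it does not say that $\psi$ is smooth in $\theta$. We state them explicitly.

- (R1) $E(\xi\zeta^{\mathrm T})$ is nonsingular at $\nu^*(\theta)$ for $\theta\in N_0$.
- (R2) The rate in (C3) is uniform over $N_0$, and $\nu^*(\theta)$ is continuous.
- (R3) $\Phi$ and $\psi$ are continuously differentiable in $(\theta,\alpha)$, and $E(B)<\infty$, where
$$B=\sup_{\mathcal N}\,(T+\pi)(L^2+\|\partial\Phi\|),\qquad L=\|f\|+\|\psi\|+\|\partial\psi\|+\|\Phi\|.$$

Condition (R3) serves only to justify these routine limit operations. It does not require bounded regressors or exponential moments.

**Proposition 1** (ST, Proposition 2). *Under (A1)–(A2) and the regularity conditions above:*

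*(i) (Double robustness.) If at least one of (2) and (3) is correct, then $\tilde\theta_{\rm reg}\to\theta_0$ in probability.*

*(ii) (Local efficiency.) If both are correct, then $n^{1/2}(\tilde\theta_{\rm reg}-\theta_0)\to N(0,V_{\rm NP})$ in distribution, where $V_{\rm NP}$ is the nonparametric efficiency bound.*

*(iii) (Intrinsic efficiency.) If (3) is correct, then $n^{1/2}(\tilde\theta_{\rm reg}-\theta_0)$ and $n^{1/2}\{\tilde\theta(b)-\theta_0\}$ have centered normal limits. Their variances satisfy $V_{\rm reg}\le V_b$ in the positive semidefinite order, for every $b$.*

The proof is in Section II.2 of the Supplementary Material. We describe here how each property arises.

**Double robustness.** The estimating function is the complete-data function $T\Phi$ plus $D(\Phi-b^{\mathrm T}g)$. A correct PS model gives $D$ conditional mean zero. A correct OR model makes the fitted $b^{\mathrm T}g$ converge to $\pi\psi$, as ST observed, and then the added term has the mean of a likelihood score.

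**Local efficiency.** By (4), the coefficients of $s$ in $b^{\mathrm T}g$ have no effect on (5). We reset them so that the resulting function $H_b$ leaves $\Phi-H_b$ orthogonal to $s$ under the weight $w$. With a correct PS model, the nuisance parameters can then be treated as known. If the OR model is also correct, this rule turns $\pi\psi$ into $\psi$, which gives the efficient influence function.

**Intrinsic efficiency.** The functions $H_b$ form an affine space, and the variance increases with the distance from $H_b$ to $\pi\Phi$. The limit $\beta$ of the regression coefficient selects the nearest point. The proof gives the exact gain,
$$V_b-V_{\rm reg}=J^{-1}E\{w(H_b-H_\beta)(H_b-H_\beta)^{\mathrm T}\}(J^{-1})^{\mathrm T}. \tag{6}$$
This covers the inverse probability weighted estimator ($b=0$) and the AIPW estimator ($b^{\mathrm T}g=\psi$) based on $\tilde\pi$.

### 2.3 Likelihood estimator

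ST also give a version with positive weights. Put $\omega=\tilde\pi(1+\lambda^{\mathrm T}\tilde g)$ and $W_\lambda=(1-T)/(1-\omega)$. Let $\hat\lambda$ maximize
$$\ell(\lambda)=\tilde E\{T\log\omega+(1-T)\log(1-\omega)\}.$$
Split $\lambda=(\lambda_1,\lambda_2)$ according to $g=(v,s)$. Let $\tilde\lambda=(\tilde\lambda_1,\hat\lambda_2)$ solve
$$\tilde E\{(W_\lambda-1)\tilde v\}=0 \tag{7}$$
with $\omega<1$ on the auxiliary sample. Then $\tilde\theta_{\rm lik}$ solves $\tilde E(W_{\tilde\lambda}\tilde\pi\Phi)=0$.

**Proposition 2** (cf. ST, Proposition 3). *Assume the conditions of Proposition 1.*

*(i) If (2) is correct, and $\tilde\lambda$ and the largest weight $W_{\tilde\lambda}$ are $O_p(1)$ uniformly over $N_0$, then $\tilde\theta_{\rm lik}$ is consistent.*

*(ii) If (3) is correct, then $\tilde\theta_{\rm lik}-\tilde\theta_{\rm reg}=o_p(n^{-1/2})$. Thus $\tilde\theta_{\rm lik}$ is consistent and shares both efficiency properties of $\tilde\theta_{\rm reg}$.*

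The boundedness assumption in (i) is not in ST's statement. Their conditions do not mention $\tilde\lambda$, and they treat this case only in outline. We do not claim (i) without the assumption. It plays no part in (ii) or in Proposition 1.

## 3 Conclusion

The likelihood equations leave one block of the augmentation coefficient free. Choosing that block to cancel the nuisance derivatives reduces both efficiency statements to weighted least squares. Of the nuisance estimators, the proof uses only their limits, their rate of convergence, and equation (4).

# Supplementary Material

## I Review of standard results

The bound of Chen et al. (2008) is
$$V_{\rm NP}=\operatorname{var}\big[J^{-1}\{(1-T)w(\Phi-\psi)+T\psi\}\big], \tag{S1}$$
evaluated at $\theta_0$ and the true PS and OR functions. We use this only to recognize the variance we obtain. Besides the central limit theorem, we need three facts about i.i.d. samples.

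- (F1) If $a(\phi)$ is continuous on a compact set and $E\sup_\phi\|a(\phi)\|<\infty$, then $Ea$ is continuous and $\sup_\phi\|\tilde Ea-Ea\|=o_p(1)$ (Newey & McFadden 1994, Lemma 2.4).
- (F2) If $E(Z^2)<\infty$, then $\max_{i\le n}|Z_i|=o_p(n^{1/2})$. Indeed, $nP(|Z|>tn^{1/2})\le t^{-2}E(Z^2;|Z|>tn^{1/2})\to0$ for each $t>0$. We use this as Owen (1990) does.
- (F3) If $a(\theta)$ is square integrable and Lipschitz on $N_0$ with a square integrable Lipschitz constant, then $\sup_\theta\|\tilde Ea-Ea\|=O_p(n^{-1/2})$ (van der Vaart 1998, Example 19.7). This is needed only for Proposition 2.

## II Technical details

### II.1 Preparation

From $(D+1)\pi=D+T$ we obtain, for any $k$-vector $H$,
$$\tau-DH=T\Phi+D(\Phi-H)=\pi\Phi+D(\pi\Phi-H). \tag{S2}$$
If (3) is correct, then at $\nu^*$ Assumption (A2) gives
$$E(D\mid X,U)=0,\qquad E(D^2\mid X,U)=(1-\pi)w^2+\pi=w. \tag{S3}$$
The following lemma is the routine law of large numbers for fitted quantities. Throughout, $C$ denotes a generic constant.

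**Lemma S1.** *Let $a$ be $\tau$, $\xi$, a first derivative of either in $(\theta,\nu)$, or one of $\xi\tau^{\mathrm T}$, $\xi\zeta^{\mathrm T}$, $\xi\xi^{\mathrm T}$. Then $Ea\{\theta,\nu^*(\theta)\}$ is continuous in $\theta$. For each $K$,*
$$\tilde Ea(\theta,\nu)=Ea\{\theta,\nu^*(\theta)\}+o_p(1)$$
*uniformly over $\theta\in N_0$ and $\|\nu-\nu^*(\theta)\|\le Kn^{-1/2}$.*

*Proof.* By (C9), the mean value theorem, and (F2), replacing $\nu^*(\theta)$ by such a $\nu$ changes $\pi(U_i)$ by $o_p(1)$, uniformly in $i$, $\theta$, and $\nu$. By (C6), all these values are at most $1-\epsilon/2$ with probability tending to one. We may therefore replace $a$ by $\chi(\pi)a$, where $\chi$ is a continuous cutoff equal to 1 below $1-\epsilon/2$ and to 0 above $1-\epsilon/3$.

Where $\pi\le1-\epsilon/3$, we have $w\le C\pi$, $\|\partial w\|\le C\pi L$, $\|g\|\le CL$, and $\|\partial g\|\le CL^2$. Since $\tau=(1-T)w\Phi$, $D=(1-T)w-T$, and $L\ge1$, it follows that $\|\chi(\pi)a\|\le CB$. Apply (F1) on the compact set $\mathcal N$, noting that the limit is uniformly continuous and that $\chi(\pi)=1$ at $\nu^*(\theta)$. $\square$

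### II.2 Proof of Proposition 1

**Double robustness.** Evaluate functions without a tilde at $\{\theta,\nu^*(\theta)\}$. By Lemma S1, (R1), and (R2), $\tilde\beta(\theta)$ converges uniformly in probability to the continuous function $\beta(\theta)$ that uniquely solves
$$E\{D(D+1)\,g\,(\pi\Phi-\beta^{\mathrm T}g)^{\mathrm T}\}=0. \tag{S4}$$
By (S2), the estimating function of $\tilde\theta_{\rm reg}$ converges uniformly in probability to
$$E(T\Phi)+E\{D(\Phi-\beta^{\mathrm T}g)\}.$$
If (3) is correct, the second term is zero by (S3), and remains so with any $b$ in place of $\beta$.

If (2) is correct, then $E(\Phi\mid T,U)=\psi$, so $\psi$ may replace $\Phi$ in that term and in (S4). As $\pi\psi$ is linear in $g$, the solution of (S4) has $\beta^{\mathrm T}g=\pi\psi$. The second term is then $E\{D(1-\pi)\psi\}$, which is zero because $E(Ds)=0$.

In both cases the limit is $E(T\Phi)$, a continuous function whose only zero in the compact set $N_0$ is $\theta_0$. This proves (i). It also shows that each $\tilde\theta(b)$ is consistent under (3).

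**Expansion.** From now on assume (3), so that $\nu^*$ does not depend on $\theta$. Evaluate functions without a tilde at $(\theta_0,\nu^*)$, and write $\beta=\beta(\theta_0)$. Let $\theta_n$ be consistent and satisfy
$$\tilde E(\tilde\tau-b_n^{\mathrm T}\tilde\xi)=o_p(n^{-1/2}),\qquad b_n=b+o_p(1). \tag{S5}$$
This includes $\tilde\theta(b)$, and it includes $\tilde\theta_{\rm reg}$ with $b=\beta$.

Define $\langle a,a'\rangle=E(w\,a\,a'^{\mathrm T})$, and write $a\perp a'$ if this matrix is zero. Let $\mathcal S\subset\mathcal G$ be the spaces of $k$-vectors linear in $s$ and in $g$, respectively. Let $c^{\mathrm T}s$ be the projection of $\Phi-b^{\mathrm T}g$ on $\mathcal S$, and put $H_b=b^{\mathrm T}g+c^{\mathrm T}s$. Thus $H_b$ is characterized by
$$H_b-b^{\mathrm T}g\in\mathcal S,\qquad \Phi-H_b\perp\mathcal S. \tag{S6}$$

Holding $b$ and $c$ fixed, regard $M_b=\tau-DH_b$ as a function of $(\theta,\nu)$. By (4), the left side of (S5) equals $\tilde E\{\tilde M_b-(b_n-b)^{\mathrm T}\tilde\xi\}$ exactly. Since $w=\exp(\gamma^{\mathrm T}f+\delta^{\mathrm T}\psi)$ and $\delta^*=0$, the first form in (S2) has differential
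$$\mathrm dM_b=T\,\mathrm d\Phi+D\,\mathrm d(\Phi-H_b)+(1-T)w\,(\Phi-H_b)\,r^{\mathrm T}\mathrm d(\gamma,\delta)$$
at $(\theta_0,\nu^*)$. The second term has mean zero by (S3). So does the third, because $E\{(1-T)wr\mid X,U\}=ws$ and $\Phi-H_b\perp\mathcal S$. Hence $E(\mathrm dM_b)=J\,\mathrm d\theta$.

Apply the mean value theorem, row by row, between $(\theta_0,\nu^*)$ and $\{\theta_n,\tilde\nu(\theta_n)\}$. By Lemma S1,
$$o_p(n^{-1/2})=\tilde EM_b-(b_n-b)^{\mathrm T}\tilde E\xi+\{J+o_p(1)\}(\theta_n-\theta_0)+o_p(1)\{\tilde\nu(\theta_n)-\nu^*\}.$$
The second term is $o_p(n^{-1/2})$ because $\xi$ has mean zero and finite variance, and so is the last by (R2). As $M_b$ also has mean zero and finite variance,
$$\theta_n-\theta_0=-J^{-1}\tilde EM_b+o_p(n^{-1/2}). \tag{S7}$$
This gives asymptotic normality, with $V_b=\operatorname{var}(J^{-1}M_b)$ and $V_{\rm reg}=V_\beta$.

**Local efficiency.** If (2) is also correct, then $\beta^{\mathrm T}g=\pi\psi$. Since $\psi-\pi\psi\in\mathcal S$ and $\Phi-\psi\perp\mathcal S$, (S6) gives $H_\beta=\psi$. Thus $M_\beta=(1-T)w(\Phi-\psi)+T\psi$, and (S1) proves (ii).

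**Intrinsic efficiency.** By (S3) and the second form in (S2),
$$\operatorname{var}(M_b)=E(\pi^2\Phi\Phi^{\mathrm T})+\langle\pi\Phi-H_b,\ \pi\Phi-H_b\rangle.$$
By (S6), the difference $H_b-H_\beta$ lies in $\mathcal G$ and is orthogonal to $\mathcal S$. In the decomposition
$$\pi\Phi-H_\beta=(\pi\Phi-\beta^{\mathrm T}g)+(\beta^{\mathrm T}g-H_\beta),$$
the first part is orthogonal to $\mathcal G$ by (S3)–(S4), and the second lies in $\mathcal S$. Both parts are therefore orthogonal to $H_b-H_\beta$, and
$$\operatorname{var}(M_b)=\operatorname{var}(M_\beta)+\langle H_b-H_\beta,\ H_b-H_\beta\rangle.$$
This proves (6) and (iii). $\square$

### II.3 Proof of Proposition 2

Functions without a tilde are evaluated at $\{\theta,\nu^*(\theta)\}$, and all orders are uniform over $N_0$.

First, suppose that (2) is correct. By (7) and (4),
$$\tilde E(W_{\tilde\lambda}\tilde\pi\Phi)=\tilde E\{T\tilde\psi+W_{\tilde\lambda}\tilde\pi(\Phi-\tilde\psi)\}.$$
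For large $K$, with probability as close to one as desired, $\|\tilde\lambda\|\le K$ and every weight equals $(1-T)/\max(1-\omega,1/K)$. With the weight in this form, the summand is continuous in $(\theta,\nu,\lambda)$ and bounded by $(K+1)B$. Its mean is $E(T\Phi)$ whenever $\alpha=\alpha^*$. By (F1), the estimating function converges uniformly to $E(T\Phi)$, which proves (i).

Second, suppose that (3) is correct. We verify (S5) by the usual empirical likelihood linearization (Owen 1990; Tan 2010). At $\nu^*$, the function $\xi$ has mean zero and is Lipschitz in $\theta$ with constant $CB^{1/2}$. By (F3), followed by the mean value theorem in $\nu$ and Lemma S1, $\tilde E\tilde\xi=O_p(n^{-1/2})$.

The proof of Lemma S1 shows that $\|\tilde\xi_i\|\le CB_i^{1/2}$ for all $i$, with probability tending to one. By (F2), $\max_i|\lambda^{\mathrm T}\tilde\xi_i|=o_p(1)$ uniformly over $\|\lambda\|\le Kn^{-1/2}$. Checking $T=0$ and $T=1$ separately gives
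$$\ell(\lambda)-\ell(0)=\tilde E\log(1-\lambda^{\mathrm T}\tilde\xi),\qquad W_\lambda=\frac{\tilde D+1}{1-\lambda^{\mathrm T}\tilde\xi}.$$
Let $A=E(\xi\xi^{\mathrm T})$. By (S3) it equals $E(\xi\zeta^{\mathrm T})$, so it is uniformly positive definite by (R1) and continuity. Using $(1-x)^{-1}=1+x(1-x)^{-1}$ and Lemma S1, we obtain, uniformly over $\|\lambda\|\le Kn^{-1/2}$,
$$-\partial\ell/\partial\lambda=\tilde E\tilde\xi+\{A+o_p(1)\}\lambda, \tag{S8}$$
$$\tilde E\{(W_\lambda-1)\tilde g\}=\tilde E\tilde\xi+\{A+o_p(1)\}\lambda, \tag{S9}$$
$$\tilde E(W_\lambda\tilde\pi\Phi)=\tilde E\tilde\tau+\{\beta^{\mathrm T}(\theta)A+o_p(1)\}\lambda. \tag{S10}$$

For large $K$, with probability as close to one as desired, (S8) points outward on the sphere $\|\lambda\|=Kn^{-1/2}$. Since $-\ell$ is convex, $\hat\lambda$ lies inside that sphere. Hence $A\hat\lambda=-\tilde E\tilde\xi+o_p(n^{-1/2})$.

The first block of (S9) is the left side of (7). It is the gradient in $\lambda_1$ of the convex function
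$$-\tilde E\{(1-T)\tilde\pi^{-1}\log(1-\omega)+\lambda_1^{\mathrm T}\tilde v\}.$$
The same argument, with $\lambda_2=\hat\lambda_2$, gives $\tilde\lambda_1=O_p(n^{-1/2})$. Subtracting the first block of (S8) at $\hat\lambda$ from that of (S9) at $\tilde\lambda$ yields $A_{11}(\tilde\lambda_1-\hat\lambda_1)=o_p(n^{-1/2})$, where $A_{11}$ is the leading block of $A$. Thus $\tilde\lambda-\hat\lambda=o_p(n^{-1/2})$, and (S10) becomes
$$\tilde E(W_{\tilde\lambda}\tilde\pi\Phi)=\tilde E\{\tilde\tau-\beta^{\mathrm T}(\theta)\tilde\xi\}+o_p(n^{-1/2}).$$

The right side converges uniformly to $E(T\Phi)$, so $\tilde\theta_{\rm lik}$ is consistent. It therefore satisfies (S5) with $b_n=\beta(\tilde\theta_{\rm lik})$ and $b=\beta(\theta_0)$. By (S7), it has the same expansion as $\tilde\theta_{\rm reg}$, which proves (ii). $\square$
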